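# How Much Must a Toll Designer Know About Its Users? Tight Rates for General Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—How much must a system designer learn about a population before it can price a network nearly optimally? Fixed tolls can support optimal routing when the distribution of price sensitivities is known exactly, while tight results for partial knowledge have mostly concerned parallel networks. We study nonatomic routing on arbitrary multicommodity networks with polynomial latencies of bounded degree. The designer knows the network and the demands, sets fixed tolls, and has partial information about the users of each origin–destination pair. We show that the information needed per pair does not grow with the network, and we determine it up to constant factors. With $n$ sampled users per pair, the best worst-case expected price of anarchy is $1+\Theta(n^{-4/5})$ if sensitivities lie in a fixed positive interval, and $1+\Theta(n^{-2/3})$ if they are unrestricted. On a fixed interval, the first $m$ moments give $1+\Theta(m^{-1})$, while the best $m$ population averages, chosen before the network, give $1+\Theta(m^{-3/2})$. All four upper bounds come from the same linear program.

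## I. Introduction

Self-interested routing can be inefficient [2], and tolls are the classical remedy [3]. When users trade time against money at different rates, there are still fixed tolls under which an optimal flow is an equilibrium [4]–[7]. To compute them, the designer needs the network and the exact distribution of price sensitivities on every origin–destination (OD) pair.

A second line of work asks what can be guaranteed when only the range of sensitivities is known [8]–[10]; see also [11] for general bounds with diverse users. Ferguson, Brown, and Marden [1] began to study the ground between these extremes. For scaled marginal-cost tolls on two affine links, they compared the value of knowing the mean sensitivity with that of knowing the network, and found the network more valuable in the worst case. They left open what happens on richer networks.

This paper takes up the question behind that comparison: once the network is known, at what rate can information about the population be exchanged for efficiency? One might expect the answer to depend on the network. A large network has many tolls to estimate, and a few toll-averse users missed by a survey can overload a small link.

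We show that this dependence can be removed. For polynomial latencies of fixed degree and a fixed range of sensitivities, $O(\varepsilon^{-5/4})$ sampled users per OD pair give expected price of anarchy $1+\varepsilon$ on every network. With no assumption on the sensitivities, $O(\varepsilon^{-3/2})$ suffice. Both exponents are optimal for fixed tolls. We also find the optimal rates when the designer knows moments or other population averages. Moments, the natural continuation of the mean, turn out to be a suboptimal choice of averages.

Other work finds tolls by posting them repeatedly and observing flows [12], [13], whereas our designer posts tolls once. The closest sampling result is that of Hsu et al. [14], who show that Walrasian prices generalize from a sample, with bounds that grow with the number of goods. We know of no earlier network-independent bound for tolls computed from samples, and no tight rates for the information models studied here.

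Several of our tools have precedents. We obtain tolls by linear programming duality, as in [5]–[7], but from a modified program. The exponents $4/5$ and $2/3$ are those of convex and isotonic regression [15], and our use of a negative quadratic term resembles offset complexities [16]. Pessimistic corrections to an empirical distribution are used in auction design [17]. The rate $1/m$ also governs the recovery of a distribution from its moments [18].

## II. Model and Performance Metrics

### A. Routing Game

A network $G$ is a directed graph with finitely many OD pairs. Pair $i$ has demand $r_i>0$ and a nonempty set $\mathcal P_i$ of simple paths. Each edge has a latency $\ell_e$, a polynomial with nonnegative coefficients and degree at most $d\ge1$. The family of these networks is $\mathcal G_d$. The total latency of a feasible flow is

$$\mathcal L(f)=\sum_e f_e\,\ell_e(f_e),$$

and we assume that its minimum $\mathcal L^{\rm opt}$ is positive. A path subscript on an edge quantity denotes its sum along the path.

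A *population* $\mu=(\mu_i)$ gives a probability distribution of price sensitivities $s\in[S_{\rm L},S_{\rm U}]$ for each pair, where $0<S_{\rm L}<S_{\rm U}<\infty$. Write

$$D=\ln(S_{\rm U}/S_{\rm L}),\qquad \rho=\min\{1,\,S_{\rm U}/S_{\rm L}-1\}.$$

We also allow arbitrary distributions on $(0,\infty)$, and then write $D=\infty$.

Under fixed tolls $\tau_e\ge0$, a user of sensitivity $s$ on path $P$ has cost $\ell_P(f)+s\tau_P$. Equivalently, she minimizes $v\ell_P(f)+\tau_P$, where $v=1/s$ is her value of time. A *Nash flow* assigns almost every user to a cheapest path, and one always exists [19]. Adding the equilibrium inequalities of two users gives the *sorting property*: within an OD pair, a user with a strictly higher value of time never has a higher latency.

### B. Taxation Mechanisms & Performance Metrics

The price of anarchy ${\rm PoA}(G,\mu,\tau)$ is the supremum of $\mathcal L(f)/\mathcal L^{\rm opt}$ over Nash flows $f$. A *taxation mechanism* $T$ maps the network, including its demands, and the available information about $\mu$ to fixed tolls. We place no cap on the tolls. The *excess* of an information model is

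$$\sup_{G\in\mathcal G_d}\ \inf_T\ \sup_\mu\ \mathbb E\big[{\rm PoA}(G,\mu,T)-1\big],$$

where the expectation is over the sample, if there is one.

### C. Optimal Tolling & Our Contributions

We consider two kinds of information.

***Sample-aware:*** The designer sees $n$ independent draws from each $\mu_i$.

***Average-aware:*** Bounded measurable functions $\phi_1,\dots,\phi_m$ are fixed before the network is chosen, and the designer sees $\int\phi_j\,d\mu_i$ for all $i,j$. Moments and histogram counts are examples. The mean-aware designer of [1] has $m=1$ and $\phi_1(s)=s$.

| Information per OD pair | Sensitivities | Excess |
|---|---|---|
| $n$ samples | fixed interval | $\Theta(n^{-4/5})$ |
| $n$ samples | unrestricted | $\Theta(n^{-2/3})$ |
| first $m$ moments | fixed interval | $\Theta(m^{-1})$ |
| best $m$ averages | fixed interval | $\Theta(m^{-3/2})$ |

*Fig. 1. Optimal guarantees of network-aware fixed tolls on $\mathcal G_d$. The constants depend only on $d$ and, for a fixed interval, on $S_{\rm U}/S_{\rm L}$.*

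## III. Main Results

We first bound the loss from designing for an incorrect population, and then treat the two information models. Throughout, $c$ and $C$ are positive absolute constants, $c_d$ and $C_d$ may depend on $d$, and their values may change from line to line.

### A. Network-aware, estimate-aware

An *estimate* $\hat\mu_i$ is a finitely supported distribution on $(0,\infty]$ with positive mass at $\infty$. This mass represents fictitious users who care only about tolls.

Let $\mathcal H$ be the set of functions $h=A-B$ on $(0,\infty]$ such that

- $A$ and $B$ are finite, nonnegative and nondecreasing, and $B\le1$;
- on $(0,\infty)$, both are concave and piecewise linear with finitely many pieces.

Define $\psi(z)=z\big((1+z)^{1/d}-1\big)$, which is convex and increasing on $[0,\infty)$. For two distributions $\mu,\hat\mu$, let

$$\Gamma(h)=2\int h\,d(\mu-\hat\mu)-\int\psi(h_+)\,d\hat\mu-\int\psi(h_-)\,d\mu,\qquad \Gamma(\mu,\hat\mu)=\sup_{h\in\mathcal H}\Gamma(h)\ge0.$$

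No network appears in this definition.

**Theorem 1.** *Every $G\in\mathcal G_d$ has weights $\lambda_i\ge0$, with $\sum_i\lambda_i\le1$, such that the following holds. For any estimates $(\hat\mu_i)$, the tolls $\tau$ of Proposition 1 satisfy, for every population $\mu$,*

$${\rm PoA}(G,\mu,\tau)\le 1+(d+1)^2\sum_i\lambda_i\,\Gamma(\mu_i,\hat\mu_i).$$

To define the tolls, fix an optimal flow $f^*$ and set

$$\ell_e^*=\ell_e(f_e^*),\qquad M_e=\ell_e^*+f_e^*\ell_e'(f_e^*),\qquad \tilde\ell_e=\ell_e^*-\theta M_e,\qquad\theta=\tfrac1{d+1}.$$

The degree bound gives $\tilde\ell_e\ge0$. Let $\bar M_i=\min_{P\in\mathcal P_i}M_P$. With the convention $1/\infty=0$, consider the linear program

$$\min_{x\ge0}\sum_{i,\hat s,P}\frac{\tilde\ell_P}{\hat s}\,x_{i\hat sP}\quad\text{s.t.}\quad\sum_{P\in\mathcal P_i}x_{i\hat sP}=r_i\hat\mu_i(\{\hat s\}),\qquad\sum_{i,\hat s,P\ni e}x_{i\hat sP}\le f_e^*.\tag{1}$$

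Since its costs are nonnegative, (1) also has an edge-flow formulation of polynomial size.

**Proposition 1.** *Let $x$ solve (1), and let $\tau\ge0$ be optimal multipliers of its edge constraints. Then $x$ induces an optimal flow. Whenever $x_{i\hat sQ}>0$, the path $Q$ minimizes $\tilde\ell_P/\hat s+\tau_P$ over $\mathcal P_i$, and $M_Q=\bar M_i$.*

*Proof.* Splitting $f^*$ proportionally among the types shows that (1) is feasible. The edge flows of $x$ are at most $f^*$, so they are optimal. They equal $f^*$ on every edge with $\ell_e\not\equiv0$, because $y\ell_e(y)$ is then strictly increasing. The two claims about $Q$ are complementary slackness for (1) and the first-order condition for minimizing $\mathcal L$. ∎

From now on $f^*$ denotes the flow of $x$; this changes none of $\ell^*,M,\tilde\ell$. We call the users routed by $x$ the *design users*. Note that

$$\sum_i r_i\bar M_i=\sum_eM_ef_e^*\le(d+1)\mathcal L^{\rm opt}.\tag{2}$$

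*Proof of Theorem 1:* Let $g$ be a Nash flow for $\mu$ and $\tau$. Put

$$\Delta_e=g_e-f_e^*,\qquad\delta_e=\ell_e(g_e)-\ell_e^*,\qquad X=\sum_e\delta_e\Delta_e,\qquad Y=\sum_eM_e\Delta_e.$$

For $k(y)=y\ell_e(y)$, comparison of coefficients gives $(k'(g_e)-k'(f_e^*))\Delta_e\le(d+1)\delta_e\Delta_e$. By convexity of $k$,

$$\mathcal L(g)-\mathcal L^{\rm opt}\le Y+(d+1)X=(d+1)(X+\theta Y).\tag{3}$$

*Step 1: one function for each pair.* Fix $i$, and let $\bar\tau_P=\tau_P-\min_{P'\in\mathcal P_i}\tau_{P'}$. A design user with $\hat s=\infty$ takes a path $Q_0$ with $\bar\tau_{Q_0}=0$.

If $\bar M_i=0$, then $Q_0$ has identically zero latency. So do the paths of all real and design users of this pair, and we take $h_i=0$. Otherwise define

$$\bar M_iA(s)=\min_{P\in\mathcal P_i}\{\ell_P(g)+s\bar\tau_P\},\qquad\bar M_iB(s)=\min_{P\in\mathcal P_i}\{\tilde\ell_P+s\bar\tau_P\}+\theta\bar M_i,$$

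with $A(\infty)=\lim_{s\to\infty}A(s)$ and $B(\infty)=1$. Every design path $Q$ satisfies $\tilde\ell_Q+\theta\bar M_i=\ell_Q^*\le\bar M_i$. Testing the minima with $Q_0$ shows that $A$ is bounded and $B\le1$. Hence $h_i=A-B\in\mathcal H$.

The path $P$ of a real user attains the first minimum. The path $Q$ of a design user with finite $\hat s$ attains the second. Testing the other minimum with the same path gives

$$\bar M_ih_i(s)\ge\delta_P+\theta(M_P-\bar M_i),\qquad\bar M_ih_i(\hat s)\le\delta_Q.\tag{4}$$

The second inequality also holds at $\hat s=\infty$, since there $\bar M_iA(\infty)\le\ell_Q(g)$ and $\bar M_iB(\infty)\ge\ell_Q^*$. Integrate (4) over all users, subtract, and use the equality in (2):

$$X+\theta Y\le\sum_ir_i\bar M_i\int h_i\,d(\mu_i-\hat\mu_i).\tag{5}$$

*Step 2: large values of $h_i$ are costly.* If $0<y<y'$ and $\ell(y)>0$, then $\ell(y')\le\ell(y)(y'/y)^d$. This rearranges to

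$$(\ell(y')-\ell(y))(y'-y)\ge y\,\ell(y)\,\psi\!\left(\frac{\ell(y')-\ell(y)}{\ell(y)}\right).\tag{6}$$

Also, Jensen's inequality and $\psi(0)=0$ give

$$\sum_e u_e\,\psi(z_e/u_e)\ge\bar M_i\,\psi\Big(\sum_e z_e/\bar M_i\Big)\qquad\text{if }u_e>0,\ z_e\ge0,\ \sum_eu_e\le\bar M_i.$$

For a design user, apply this to the edges of $Q$ with $\delta_e>0$, taking $u_e=\ell_e^*$. With (4),

$$\bar M_i\,\psi(h_i(\hat s)_+)\le\sum_{e\in Q:\,\delta_e>0}\ell_e^*\,\psi(\delta_e/\ell_e^*).$$

A real user with $h_i(s)<0$ has $\ell_P(g)\le\bar M_iA(s)<\bar M_i$. Taking $u_e=\ell_e(g_e)$ and using (4) again,

$$\bar M_i\,\psi(h_i(s)_-)\le\sum_{e\in P:\,\delta_e<0}\ell_e(g_e)\,\psi\big(|\delta_e|/\ell_e(g_e)\big).$$

The denominators are positive because these edges carry flow and have nonzero latency functions. Integrating over users and applying (6) to each edge yields

$$\sum_ir_i\bar M_i\left[\int\psi((h_i)_+)\,d\hat\mu_i+\int\psi((h_i)_-)\,d\mu_i\right]\le X.\tag{7}$$

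Optimality of $f^*$ gives $Y\ge0$. So (5) and (7) imply

$$X+\theta Y\le2(X+\theta Y)-X\le\sum_ir_i\bar M_i\,\Gamma(\mu_i,\hat\mu_i).$$

The theorem follows from (2) and (3), with $\lambda_i=r_i\bar M_i/((d+1)\mathcal L^{\rm opt})$. ∎

### B. Network-aware, sample-aware

**Theorem 2.** *Suppose the designer sees $n\ge1$ samples per OD pair and sets fixed tolls.*

*(a) There is a mechanism, which uses neither $S_{\rm L}$ nor $S_{\rm U}$, such that for every $G\in\mathcal G_d$ and every population,*

$$\mathbb E\,{\rm PoA}\le1+C_d\min\big\{n^{-2/3},\ (1+D)^{2/5}n^{-4/5}\big\}.$$

*(b) For every $n$ there is an affine network with two OD pairs on which every mechanism has $\mathbb E\,{\rm PoA}\ge1+c\rho^2n^{-4/5}$ for some population.*

*(c) If $D\ge4800\,n^{2/3}$, there is an affine parallel network on which every mechanism has $\mathbb E\,{\rm PoA}\ge1+cn^{-2/3}$ for some population.*

For (a), we decompose $h$ into level sets. Lemma 2.1 controls the sampling error on a union of intervals, and Lemma 2.2 counts the intervals. For (b) and (c), Lemmas 2.3–2.5 show that good tolls would reveal more about the population than the sample contains.

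Let $U_1,\dots,U_n$ be independent and uniform on $[0,1)$, with empirical measure $\mathbb U_n$. Write $Z(W)=|W|-\mathbb U_n(W)$.

**Lemma 2.1.** *For $\sigma>0$ and $\kappa\ge9/n$, there is a random variable $R\ge0$ with $\mathbb ER\le C\sigma(n\sigma\kappa)^{-9}$ such that, almost surely, every union $W$ of $N$ disjoint intervals satisfies*

$$|Z(W)|\le\sigma|W|+2N\kappa+R.$$

*Proof.* For an interval $J$ of length $b$, let ${\rm osc}(J)$ be the supremum of $|Z(I)|$ over intervals $I\subseteq J$. We claim that

$$\Pr\{{\rm osc}(J)>\kappa\}\le C\big(b/(n\kappa^2)\big)^9.\tag{8}$$

Let $V$ be the number of points in $J$.

- Suppose $nb\ge1$. Then $n\,{\rm osc}(J)\le|V-nb|+2V\epsilon_V$, where $\epsilon_V$ is the Kolmogorov distance between the points in $J$ and the uniform law on $J$. The inequality $\Pr\{\epsilon_V>t\mid V\}\le2e^{-2Vt^2}$ of [20] and the binomial moments give $\mathbb E(n\,{\rm osc}(J))^{18}\le C(nb)^9$. Markov's inequality gives (8).
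- Suppose $nb<1$. Then the event forces $V\ge k:=\lceil n\kappa\rceil\ge9$, which has probability at most $(nb)^k/k!\le C(nb)^9k^{-18}$.

Starting from $[0,1)$, bisect every dyadic interval whose oscillation exceeds $\kappa$. This stops almost surely, because the points are distinct. Let $R$ be $\kappa$ times the number of non-root leaves shorter than $\sigma^{-1}\kappa$.

Each interval of $W$ consists of complete non-root leaves and at most two end pieces, each inside a leaf. Each of these parts has $|Z|\le\kappa$. A complete leaf $J$ either has $\kappa\le\sigma|J|$ or is counted in $R$, which proves the inequality. Every counted leaf has a bisected parent of length less than $2\kappa/\sigma$. By (8),

$$\mathbb ER\le2\kappa\sum_{b=2^{-j}<2\kappa/\sigma}b^{-1}\,C\big(b/(n\kappa^2)\big)^9\le C\sigma(n\sigma\kappa)^{-9}.\qquad∎$$

**Lemma 2.2.** *Let $h=A-B\in\mathcal H$ with $A\le2$. Let $N(z)$ be the total number of component intervals of the sets $W_z^\pm=\{s:\pm h(s)>z\}$ within the range of sensitivities. For $0<z\le2$,*

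$$\int_0^zN(y)\,dy\le5\min\big\{1,\sqrt{(1+D)z}\big\}.$$

*Proof.* Put $u(t)=h(e^t)$. Between consecutive components lies a point with $|u|=y$. Counting these points by a change of variables gives

$$\int_0^zN(y)\,dy\le z+\int_{|u|<z}|u'|\,dt.$$

The total variation of $u$ is at most $3$, so this is at most $5$.

Now let $D<\infty$. We have $\frac{d}{dt}A(e^t)=A-(A-sA')$. The tangent intercept $A-sA'$ is nondecreasing and lies in $[0,A]$, and the same holds for $B$. So $|u'|\le2$, and $u'$ has total variation at most $6$. Let $[u]_z$ be $u$ clipped to $[-z,z]$. Integration by parts gives

$$\int_{|u|<z}(u')^2dt=\int u'\,d[u]_z\le10z.$$

By Cauchy–Schwarz, $\int_{|u|<z}|u'|\,dt\le\sqrt{10Dz}$, which gives the second bound. ∎

**Proposition 2.** *Let $\mu_n$ be the empirical distribution of $n$ draws from $\mu$. Let $\hat\mu$ put mass $p=1/(n+1)$ on each draw and on $\infty$. Then*

$$\mathbb E\,\Gamma(\mu,\hat\mu)\le C_d\min\big\{n^{-2/3},\ (1+D)^{2/5}n^{-4/5}\big\}.$$

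*Proof.* Represent the draws as $q(U_j)$ for a nonincreasing quantile map $q$. Preimages of intervals under $q$ are intervals.

Split $h\in\mathcal H$ as $h_1+h_2$, where $h_1=\min(A,2)-B\in\mathcal H$ and $h_2=(A-2)_+$. Wherever $h_2>0$ we have $h_1\ge1$. By convexity of $\psi$, it follows that $\Gamma(h)\le\Gamma(h_1)+\Gamma_2$, where

$$\Gamma_2=2\int h_2\,d(\mu-\hat\mu)-\int[\psi(1+h_2)-\psi(1)]\,d\hat\mu.$$

We bound both terms by random variables that do not depend on $h$.

*The unbounded part.* Let $I_z=\{h_2>z\}$ and $\beta=(1-2^{-1/d})/2$. Since $\psi'(1+z)\ge(2+z)^{1/d}-1\ge2\beta(2+z)^{1/d}$,

$$\Gamma_2\le2\int_0^\infty\Big[\mu(I_z)-\big(1+\beta(2+z)^{1/d}\big)\hat\mu(I_z)\Big]dz.$$

A nonempty $I_z$ is a final segment of $(0,\infty]$. So if $t=\mu(I_z)$, then $\hat\mu(I_z)\ge\max\{p,\mathbb U_n[0,t)\}$. Let

$$t^*=\sup\{t\le1:(1+\beta)\,\mathbb U_n[0,t)<t\}.$$

The integrand is positive only if $t\le t^*$ and $\beta z^{1/d}p<t$. Hence $\Gamma_2\le2t^*(t^*/(\beta p))^d$.

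If some $t\in(k/n,(k+1)/n]$ satisfies the inequality defining $t^*$, then fewer than $(k+1)/(1+\beta)$ points lie in $[0,k/n)$. By Chernoff's bound this has probability at most $C_de^{-c_dk}$. So $nt^*$ has an exponential tail, and the bound on $\Gamma_2$ has expectation at most $C_d/n$.

*The bounded part.* On $[0,2]$ we have $\psi(z)\ge\epsilon z^2$, where $\epsilon=(3^{1/d}-1)/2\le1$. Use this, and replace $\hat\mu$ by $\mu_n$ at a cost of at most $10p$. Writing the integrals over the level sets $W_z^\pm$ of $h_1$ gives

$$\Gamma(h_1)\le10p+6\int_0^2\sum_\pm\Big[\,|(\mu-\mu_n)(W_z^\pm)|-\tfrac{\epsilon z}{3}\,\mu(W_z^\pm)\Big]dz.$$

Here we used $2(\mu-\mu_n)-2\epsilon z\mu_n=2(1+\epsilon z)(\mu-\mu_n)-2\epsilon z\mu$ on $W_z^+$.

Fix $z_0\in(0,1]$ and let $\bar z=\max(z,z_0)$. At level $z$, apply Lemma 2.1 with

$$\sigma=\epsilon\bar z/3,\qquad\kappa(z)=18\,n^{-1}z_0^{-1/3}\bar z^{-2/3}\ge9/n.$$

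This yields

$$\Gamma(h_1)\le10p+6z_0^2+12\int_0^2\kappa(z)N(z)\,dz+12\int_0^2R_z\,dz.$$

Since $\mathbb ER_z\le C_d\,\bar z(\bar z/z_0)^{-3}$, the last integral has expectation at most $C_dz_0^2$.

On $[2^jz_0,2^{j+1}z_0]$ we have $\kappa\le18\cdot2^{-2j/3}/(nz_0)$. Apply Lemma 2.2 on $[0,z_0]$ and on each of these ranges. The resulting series converges because $2/3>1/2$, and

$$\int_0^2\kappa N\,dz\le\frac{C}{nz_0}\min\big\{1,\sqrt{(1+D)z_0}\big\}.$$

Taking $z_0=\min\{n^{-1/3},(1+D)^{1/5}n^{-2/5}\}$ makes every term at most $C_dz_0^2$. ∎

We now turn to the lower bounds. A *ladder* has links $j=0,\dots,J$, a step $w=1/J$, nominal flows $f_j^*\in\{1,2\}$, and latencies

$$\ell_j(y)=2jw+(2-jw)\,y/f_j^*.$$

Every path will consist of one link and possibly a zero-latency connector, and $f^*$ will be feasible. At $f^*$, link $j$ has latency $2+jw$ and marginal cost $4$. So $f^*$ is optimal. The slopes lie in $[1/2,2]$, so every feasible flow $g=f^*+\Delta$ satisfies

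$$\mathcal L(g)-\mathcal L^{\rm opt}\ge\tfrac12\|\Delta\|_2^2,\qquad|\ell_j(g_j)-(2+jw)|\le2|\Delta_j|.\tag{9}$$

There will be one or two OD pairs, each with demand $2K+1$. Each pair is divided into $2K+1$ groups, with fixed and disjoint sets of sensitivities and a fixed distribution within each group. Populations are indexed by $\xi\in\{\pm1\}^K$. For each *block* $l=0,\dots,K-1$, two groups of each pair have masses $1+\eta\xi_l$ and $1-\eta\xi_l$. The remaining group has mass $1$.

Block $l$ has its own link $j_l$. A flow is *good at $l$* if

$$\|\Delta\|_2^2\le K\eta^2\qquad\text{and}\qquad|\Delta_j|<\tfrac\eta4\,(1+|j-j_l|)\ \text{ for all }j.$$

The construction is *separating* if no toll vector admits Nash flows that are good at $l$ for two populations with different signs $\xi_l$.

**Lemma 2.3.** *If the construction is separating, $\eta\le1/2$, and $10n\eta^2\le K$, then every mechanism has $\mathbb E\,{\rm PoA}\ge1+\eta^2/2304$ for some $\xi$.*

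*Proof.* We follow Assouad's method [21]. Draw $\xi$ uniformly. From the tolls, guess $\xi_l$ to be the sign for which a Nash flow good at $l$ is possible, and guess arbitrarily if there is none.

Flipping one sign changes the law of the sample by Kullback–Leibler divergence at most

$$2n\cdot\frac{2\eta}{2K+1}\ln\frac{1+\eta}{1-\eta}\le\frac{5n\eta^2}{K}\le\frac12.$$

By Pinsker's inequality, each guess is wrong with probability at least $1/4$. When it is wrong, no Nash flow is good at $l$.

Suppose a flow fails to be good at $k$ blocks. We claim that $\|\Delta\|_2^2\ge k\eta^2/16$. This is clear if $\|\Delta\|_2^2>K\eta^2$. Otherwise each failure is caused by some link $j$. With $y=4|\Delta_j|/\eta$, that link causes at most $\max(0,2y-1)\le y^2$ failures, which proves the claim.

By (9), the expected excess latency is at least $K\eta^2/128$. Finally, $\mathcal L^{\rm opt}\le18K$. ∎

**Lemma 2.4.** *For every $K\ge1$ there is a separating construction with two OD pairs and $\eta=\rho/(300K^2)$.*

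*Proof.* Rescale money so that all values of time in $[1,1+\rho]$ are allowed. Take $J=3K$.

- Links $0,3,\dots,3K$ are shared by both pairs and have nominal flow $2$.
- Links $3l+1$ are private to pair 1, and links $3l+2$ are private to pair 2. They have nominal flow $1$.

To realize this, join each origin by a connector to a common node. Shared links run from that node to the destination, and private links run there directly from their origin. Subtracting a pair's connector toll from all of its paths lets us assume that only links are tolled, possibly negatively.

Let $\omega=\rho/(4K)$, so that $\eta=w\omega/25$. With $v=1+\rho-4l\omega$, define

$$(v_{3l},v_{3l+1},v_{3l+2},v_{3l+3})=(v,\ v-\omega,\ v-3\omega,\ v-4\omega).$$

For each link $j$ available to it, a pair has a group with value of time $v_j$. We call $j$ the *home* of this group. The group at the private link of block $l$ has mass $1+\eta\xi_l$, the group at $3l$ has mass $1-\eta\xi_l$, and the group at $3K$ has mass $1$. Set $j_l=3l+1$.

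*Structure of a good Nash flow.* By (9), each latency is within $2\sqrt K\eta<w/2$ of its nominal value. So latencies increase strictly with $j$, while $v_j$ decreases strictly.

Draw an arc $j\to j'$ if a positive mass with home $j$ uses $j'\ne j$. Adding the equilibrium inequalities around a directed cycle would cancel the tolls and give $\sum v_j\ell_{j'}\le\sum v_j\ell_j$. This contradicts the strict rearrangement inequality, so the arcs are acyclic.

The mass leaving any home is therefore at most half the total imbalance between link flows and home masses. This is at most $(\|\Delta\|_1+4K\eta)/2\le3K\eta<1/2$. So part of every group stays home. Consequently, a displaced user is indifferent between her link and her home. By sorting, these two links are consecutive among the links of her pair.

*Separation.* Fix $l$ and relabel its links $3l,\dots,3l+3$ as $0,\dots,3$. Write $y_{jk}=\tau_j-\tau_k$. In a flow good at $l$, these four links have $|\Delta_j|<3\eta/4$.

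If $\xi_l=+1$, each private link must lose some home users. If $\xi_l=-1$, each must receive users from link $0$ or link $3$. The resulting indifferences give the following alternatives. By (9), each $\approx$ has error at most $6\eta$.

| | $\xi_l=+1$ | $\xi_l=-1$ |
|---|---|---|
| pair 1 | $y_{01}\approx w(v-\omega)$ or $y_{13}\approx2w(v-\omega)$ | $y_{01}\approx wv$ or $y_{13}\approx2w(v-4\omega)$ |
| pair 2 | $y_{02}\approx2w(v-3\omega)$ or $y_{23}\approx w(v-3\omega)$ | $y_{02}\approx2wv$ or $y_{23}\approx w(v-4\omega)$ |

Suppose one toll vector admits good flows for both signs. Since $w\omega>12\eta$, no single difference $y_{jk}$ serves both signs. So in each row, one difference serves each sign, and we may add them.

The first row puts $y_{03}$ within $12\eta$ of $w(3v-2\omega)$ or $w(3v-9\omega)$. The second row puts it within $12\eta$ of $w(3v-3\omega)$ or $w(3v-10\omega)$. These are incompatible, because $w\omega>24\eta$. ∎

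**Lemma 2.5.** *If $D\ge400K(2K+1)$, there is a separating construction on a parallel network with $\eta=1/(40K)$.*

*Proof.* Take $J=2K$ parallel links with nominal flow $1$, so that $\eta=w/20$. Index sensitivities by $u\in[0,2K+1]$, with $s=s_0e^{10u/\eta}$ for a suitable $s_0$. The density of users in $u$ is $1-\eta\xi_l$ on $[2l,2l+1)$, is $1+\eta\xi_l$ on $[2l+1,2l+2)$, and is $1$ on the last unit interval. Set $j_l=2l+1$.

Consider a Nash flow good at $l$, and write $j=j_l$. For $j'\in\{j-1,j,j+1\}$ and $k\ne j'$, the latency errors of $k$ and $j'$ sum to at most $2.5\eta|k-j'|=w|k-j'|/8$. So these three links keep their ranks in the latency order, and their consecutive latency gaps lie in $[w/2,3w/2]$.

By sorting, the users of link $j$ form an interval $[u^-,u^+]$, adjacent to the users of links $j-1$ and $j+1$. We have $\|\Delta\|_1\le2K\eta=1/20$, and the mass of $[0,u]$ is within $\eta$ of $u$. Hence $u^-$ and $u^+$ are within $1/8$ of $j$ and $j+1$, respectively.

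Indifference at $u^-$ gives $s_0e^{10u^-/\eta}(\tau_{j-1}-\tau_j)\in[w/2,3w/2]$, and similarly at $u^+$. So the endpoints for two good flows under the same tolls differ by at most $\eta\ln3/10$. Moving both endpoints this far changes the mass of the interval by less than $\eta/4$.

On the other hand, two populations with opposite signs $\xi_l$ give the interval $[u^-,u^+]$ masses that differ by at least $2\eta\cdot\frac34-2\eta\cdot\frac14=\eta$. Their flows on link $j$ therefore differ by more than $3\eta/4$, and cannot both be within $\eta/4$ of $1$. ∎

*Proof of Theorem 2:* For (a), use the estimates of Proposition 2 in Theorem 1 and take expectations. For (b), combine Lemmas 2.3 and 2.4 with $K=\lceil n^{1/5}\rceil$. For (c), combine Lemmas 2.3 and 2.5 with $K=\lceil n^{1/3}\rceil$. In both cases $10n\eta^2\le K$. ∎

Part (a) uses no independence between the samples of different pairs.

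**Corollary 1.** *If all OD pairs have the same sensitivity distribution, the bound of Theorem 2(a) holds with $n$ samples in total.*

### C. Network-aware, average-aware

**Theorem 3.** *Fix $d$ and $0<S_{\rm L}<S_{\rm U}<\infty$, and consider fixed tolls on $\mathcal G_d$.*

*(a) If the designer knows the first $m$ moments of each $\mu_i$, the excess is $\Theta(m^{-1})$.*

*(b) The infimum of the excess over all choices of $m$ averages, made before the network is chosen, is $\Theta(m^{-3/2})$.*

*The constants depend only on $d$ and $S_{\rm U}/S_{\rm L}$. Both lower bounds hold on affine networks with two OD pairs, three links, and two zero-latency connectors.*

The lower bounds come from a network in which two pairs can trade places on a shared link at little congestion cost. The upper bounds reduce to uniform approximation.

**Lemma 3.1.** *Let $\mu$ and $\nu$ be distributions of the value of time on $[1,2]$, and let $0<\omega\le\gamma$. Suppose $\mu$ has an atom of mass at least $4\gamma$ at $v_1$, and $\nu$ has no mass in $(v_1-\omega,v_1+\omega)$. Then there is a network as in Theorem 3 on which every toll vector has ${\rm PoA}\ge1+\gamma\omega/320$ for one of the populations $(\mu,\nu)$ and $(\nu,\mu)$.*

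*Proof.* Either $\mu\{v\ge v_1\}\ge\nu\{v>v_1\}+2\gamma$ or $\mu\{v>v_1\}\le\nu\{v>v_1\}-2\gamma$. After exchanging $\mu$ and $\nu$ in the second case, there are $v_0\in(0,2]$ and $x\in[\gamma,1-\gamma]$ with

$$\mu\{v\ge v_0+\omega\}\ge x+\gamma,\qquad\nu\{v>v_0\}\le x-\gamma.$$

Let $\alpha=\omega/(20\gamma)$. Each pair $i=1,2$ has unit demand and chooses between a shared link $0$ and a private link $i$, with

$$\ell_0(y)=\frac{y}{2x},\qquad\ell_i(y)=2-2\alpha(1-x)+\alpha y.$$

At the flow $(2x,1-x,1-x)$ all marginal costs equal $2$. So this flow is optimal, $\mathcal L^{\rm opt}\le4$, and a deviation $\Delta$ adds at least $\alpha(\Delta_1^2+\Delta_2^2)$ to the total latency.

Suppose both populations have Nash flows with excess latency below $\alpha\gamma^2/4$. In each, $|\Delta_1|,|\Delta_2|<\gamma/2$. The time savings $t_i=\ell_i-\ell_0$ then satisfy $t_i\ge0.4$ and $|t_1-t_2|\le\alpha\gamma$.

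Let $y_i$ be the extra toll that pair $i$ pays to use link $0$. A pair with distribution $\mu$ sends less than $x+\gamma$ on link $0$. So some user with $v\ge v_0+\omega$ declines it, and $y_i\ge(v_0+\omega)t_i$. A pair with distribution $\nu$ sends more than $x-\gamma$ on link $0$, so $y_i\le v_0t_i$. Marking the flow for $(\nu,\mu)$ with primes,

$$(v_0+\omega)(t_1+t_2')\le y_1+y_2\le v_0(t_1'+t_2).$$

This gives $0.8\,\omega\le2v_0\alpha\gamma\le0.2\,\omega$, a contradiction. So one population has excess latency at least $\alpha\gamma^2/4=\gamma\omega/80$. ∎

Let $\mathcal F$ be the set of Lipschitz functions on $[S_{\rm L},S_{\rm U}]$ whose derivative has supremum norm and total variation at most $1$.

**Proposition 3.** *Suppose every function in $\mathcal F$ is within $\epsilon$ of ${\rm span}\{1,\phi_1,\dots,\phi_m\}$ in the supremum norm, where $0<\epsilon\le\epsilon_1$. Then the excess is at most $C'\epsilon$, where $C'$ depends only on $d$, $S_{\rm L}$ and $\epsilon_1$.*

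*Proof.* Consider a pair with distribution $\mu$. By Carathéodory's theorem, some finitely supported $\nu$ on $[S_{\rm L},S_{\rm U}]$ has the observed averages. Let $\hat\mu$ be $(1-p)\nu$ together with mass $p=\min(\epsilon,1/2)$ at $\infty$.

Take $h=A-B\in\mathcal H$ and put $a=A(S_{\rm L})$. On $[S_{\rm L},S_{\rm U}]$, the derivatives $A'$ and $B'$ are nonincreasing and lie in $[0,a/S_{\rm L}]$ and $[0,1/S_{\rm L}]$. Hence $S_{\rm L}h/(1+a)\in\mathcal F$, and

$$\int h\,d(\mu-\nu)\le2\epsilon(1+a)/S_{\rm L}.$$

Also $h(s)-h(\infty)\le1$ for all $s$, and $h\ge a-1$ on the support of $\hat\mu$. Therefore

$$\Gamma(h)\le2p+4\epsilon(1+a)/S_{\rm L}-\psi((a-1)_+).$$

Since $\psi$ is superlinear, the last two terms have a negative sum once $a$ exceeds a constant depending on $d$, $S_{\rm L}$ and $\epsilon_1$. So $\Gamma(\mu,\hat\mu)=O(\epsilon)$, and Theorem 1 applies. ∎

*Proof of Theorem 3:* Rescale money so that $S_{\rm U}=1$.

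*Upper bounds.* By Jackson's theorem, polynomials of degree $m$ approximate every $1$-Lipschitz function on $[S_{\rm L},1]$ within $C/m$. For $m\ge2$, a theorem of Gluskin and Kashin ([22], [23]; see [24, Ch. VII]) gives an $m$-dimensional space of continuous functions that approximates every $h$ with $\int|h''|\le1$ uniformly within $Cm^{-3/2}$. By smoothing, the same holds on $\mathcal F$. Proposition 3 now gives both upper bounds.

*Lower bounds.* It suffices to find distributions as in Lemma 3.1 with equal averages, since the designer must then use the same tolls for $(\mu,\nu)$ and $(\nu,\mu)$. We use values of time in $[1,1+\rho]$ and set $N=2m+2$.

For (a), let

$$F(\vartheta)=\sum_{|k|\le m}\Big(1-\frac{|k|}{m+1}\Big)e^{\mathrm ik\vartheta}\ge0$$

be the Fejér kernel. Put mass $F(\vartheta)/N$ at each point $\vartheta=2\pi j/N$. Form a second measure in the same way at the points $\vartheta=(2j+1)\pi/N$. Since $2m<N$, both are probability measures that integrate trigonometric polynomials of degree at most $m$ exactly as $F\,d\vartheta/2\pi$ does.

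Map them to sensitivities by $s=s_1+b\sin\vartheta$, where $[s_1-b,s_1+b]=[1/(1+\rho),1]$. The images have the same first $m$ moments. The first has an atom of mass at least $F(0)/N=1/2$ at $s_1$. The second has no mass at distance less than $b\sin(\pi/N)$ from $s_1$, and $b\sin(\pi/N)\ge\rho/(2N)$. Passing to $v=1/s$ does not shrink distances. So Lemma 3.1 applies with $\gamma=1/8$ and $\omega=\rho/(2N)$, and the excess is at least $c\rho/m$.

For (b), take $N$ equally spaced values of time from $1$ to $1+\rho$. The signed measures on these points that annihilate $1,\phi_1,\dots,\phi_m$ form a subspace of $\mathbb R^N$ of dimension at least $N/2$. Its orthogonal projection $\Pi$ has trace at least $N/2$, so $\Pi_{jj}\ge1/2$ for some $j$. The vector $x=\Pi e_j$ satisfies $x_j=\|x\|_2^2\ge1/2$.

Normalize the positive and negative parts of $x$ to probability measures $\mu$ and $\nu$. They have equal averages and disjoint supports. The atom of $\mu$ at the $j$th point has mass

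$$\frac{2x_j}{\|x\|_1}\ge2\sqrt{x_j/N}\ge N^{-1/2}.$$

Lemma 3.1 applies with $\gamma=N^{-1/2}/4$ and $\omega=\rho/(4N)$, and the excess is at least $c\rho\,m^{-3/2}$. ∎

*Remark (flow-dependent tolls).* Some restriction on the tolls is necessary for any lower bound, since arbitrarily steep flow-dependent tolls approach optimality without population information [9]. The lower bounds of Theorems 2(b) and 3 extend to tolls with $S_{\rm U}|\tau_e'|\le\Lambda\ell_e'$, with constants depending on $\Lambda$.

In Lemma 2.4, evaluate the differences $y_{jk}$ at $f^*$. The error $6\eta$ becomes $(6+3\Lambda)\eta$, so it suffices to divide $\eta$ by $1+\Lambda$. In Lemma 3.1, the difference $y_1-y_2$ changes by at most $2\Lambda\alpha\gamma$ between the two flows, so it suffices to divide $\alpha$ by $1+\Lambda$. This covers the scaled marginal-cost tolls of [1] with bounded scale factor, even when they are added to arbitrary fixed tolls.

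## IV. Conclusion

For a known network with polynomial latencies of bounded degree, the information per OD pair needed to set nearly optimal fixed tolls depends on the desired accuracy and not on the size or topology of the network. We determined this dependence, up to constant factors, for samples, for moments, and for the best choice of population averages.

Our lower bounds on a fixed interval use two OD pairs, and faster rates may be possible with one. The sharp constants also remain open, as do the effects of toll caps and of noisy survey responses.
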